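# A short proof of the derivative formula for the probability of a moving polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\vartheta)\subset\mathbb R^s$ be a compact polyhedron with nonempty interior, given by finitely many nontrivial linear inequalities whose coefficients are differentiable in $\vartheta$. Let $\mu$ be a probability measure with continuous density. Pflug and Weisshaupt used a calculus of set-valued weak derivatives to express the one-sided directional derivatives of $\mu(P(\vartheta))$ as surface integrals. Their formula allows the bounding hyperplanes to tilt and to coincide. We give a short, self-contained proof of it in the same generality. Fubini's theorem, applied on the cones over the facets of the unperturbed polyhedron, gives an exact expression for the increment of the probability. Bounded convergence then gives the derivative.

## 1 Introduction

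The reliability of a network, or of any system with linear capacity constraints and random demand, is the probability that a random vector lies in a polyhedron. To optimize it by a gradient method, one needs its derivatives with respect to the design parameters.

We consider $p(\vartheta)=\mu(P(\vartheta))$, where $\mu$ has a continuous density and $P(\vartheta)$ is a compact polyhedron with nonempty interior. The defining inequalities are differentiable in $\vartheta\in\mathbb R^d$, and none of them reads $0\le0$. The Main Theorem of Pflug and Weisshaupt [8] says that a one-sided directional derivative of $p$ is the integral, over the boundary, of the density times the outward velocity. Where several constraints define the same facet, the smallest of their velocities counts.

The proof in [8] passes through weak derivatives of set-valued mappings. It combines a product rule for intersections, a computation for coinciding half-spaces, and five auxiliary propositions on surface measure and on Hausdorff and radial distances. The proof given here needs no auxiliary lemma.

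Surface integral formulas for such derivatives go back to Raik [9]; see also Uryasev [10]. A brief argument with thin slabs is given by Musin [7, Lemma 2.4], but it assumes independent half-spaces. We know of no earlier proof of the full statement other than the one in [8].

The idea of integrating along rays from an interior point is well known. In stochastic programming it is the spherical-radial decomposition, which expresses (sub)gradients as integrals over the unit sphere; see van Ackooij and Henrion [1] and Hantoute, Henrion and Pérez-Aros [3]. Radial functions also appear in the Appendix of [8], where they give a Lipschitz estimate. The arguments closest to ours are the proof of Aleksandrov's variational formula by Huang, Lutwak, Yang and Zhang [4] and its weighted version by Kryvonos and Langharst [5, Lemma 2.7]. There the half-spaces are translated but do not tilt. The radial function is differentiated on the sphere, and the result is carried to the boundary by the Jacobian of the radial map.

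We label the rays by the points of the unperturbed boundary instead. The unperturbed radius is then identically $1$, and the derivative appears directly as the required surface integral. The ingredients are classical: the decomposition of a polyhedron into pyramids over its facets (compare Lasserre [6]) and the differentiation of a finite minimum (the elementary case of Danskin's theorem [2]). Both are carried out within the proof.

Section 2 shows the method on a square. Section 3 states the theorem and section 4 proves it. In section 5 we recover the weak derivative and determine when the gradient exists. The Appendix explains why the inequality $0\le 0$ must be excluded.

As for notation, $\lambda$ is Lebesgue measure on $\mathbb R^s$ and $\partial P$ is the boundary of $P$. The surface area measure is denoted by $o$. On each hyperplane it is $(s-1)$-dimensional Lebesgue measure (counting measure if $s=1$).

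## 2 A motivating example

For $|\vartheta|<1$ let

$$P(\vartheta)=\{x\in\mathbb R^2:\ |x_1|\le1,\ \ x_2\ge-1,\ \ x_2+\vartheta x_1\le1,\ \ x_2-\vartheta x_1\le1\},$$

and let the density equal a constant $c>0$ on the square $P(0)=[-1,1]^2$. The last two constraints coincide at $\vartheta=0$. As $\vartheta$ increases from $0$, they move with outward velocities $-x_1$ and $x_1$. Each of these has integral $0$ over the top edge, whereas their minimum $-|x_1|$ has integral $-1$. The minimum gives the right answer, since $p(\vartheta)=c\,(4-|\vartheta|)$.

Now fix a point $x$ on the boundary of the square and follow the ray $\{tx:t\ge0\}$ until it leaves $P(h)$, where $0<h<1$.

- If $x=(x_1,1)$, it leaves at $t=1/(1+h|x_1|)=1-h|x_1|+O(h^2)$. The minimum of the two velocities appears by itself.
- If $x=(\pm1,x_2)$, it leaves at $t=1/\max(1,x_2+h)$. Unless $x$ is an upper corner, this equals $1$ for all small $h$.
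- If $x=(x_1,-1)$, it leaves at $t=1$.

In all cases $|t-1|\le h$. So the difference quotients $(t-1)/h$ are bounded and converge pointwise, and the corners need no separate estimate. The general proof follows the same pattern.

## 3 The main theorem

Let $I$ be a finite set, let $\Theta\subseteq\mathbb R^d$ be open, and let $\mathbf a_i:\Theta\to\mathbb R^s$ and $b_i:\Theta\to\mathbb R$ for $i\in I$. Put

$$P(\vartheta)=\{x\in\mathbb R^s:\ x^T\mathbf a_i(\vartheta)\le b_i(\vartheta)\ \text{ for all } i\in I\}.$$

Let $\mu$ be a probability measure on $\mathbb R^s$ with continuous density $g$. We fix $\vartheta\in\Theta$ and assume:

- **(A1)** All $\mathbf a_i$ and $b_i$ are differentiable at $\vartheta$.
- **(A2)** $P(\vartheta)$ is compact and has nonempty interior.
- **(A3)** $(\mathbf a_i(\vartheta),b_i(\vartheta))\ne(0,0)$ for all $i$.

In [8], (A1) and (A2) are assumed on all of $\Theta$. Condition (A3) is implicit there, since the formula divides by $\|\mathbf a_i\|$.

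For $\tau\in\mathbb R^d$ write $D_\tau f(\vartheta)=\lim_{h\downarrow0}\frac1h[f(\vartheta+h\tau)-f(\vartheta)]$. Call $i$ and $j$ equivalent if $(\mathbf a_i(\vartheta),b_i(\vartheta))$ is a positive multiple of $(\mathbf a_j(\vartheta),b_j(\vartheta))$, and let $[j]$ be the class of $j$. The sets

$$H_j=\{x:\ x^T\mathbf a_j(\vartheta)=b_j(\vartheta)\},\qquad F_j=P(\vartheta)\cap H_j$$

depend only on $[j]$. Let $J$ be the set of classes with $F_j\neq\emptyset$; the other classes contribute nothing to the formula. For $i\in[j]\in J$ we have $\mathbf a_i(\vartheta)\ne0$ by (A3), and we define the *outward velocity*

$$v_i^\tau(x)=\frac{D_\tau b_i(\vartheta)-x^TD_\tau\mathbf a_i(\vartheta)}{\|\mathbf a_i(\vartheta)\|}.$$

**Main Theorem** (Pflug and Weisshaupt [8]). *Assume (A1)–(A3). Then for every $\tau\in\mathbb R^d$ the derivative $D_\tau\mu(P(\vartheta))$ exists, and*

$$D_\tau\mu(P(\vartheta))=\int_{\partial P(\vartheta)}g(x)\sum_{[j]\in J}\mathbf 1_{F_j}(x)\,\min_{i\in[j]}v_i^\tau(x)\;do(x).\tag{1}$$

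## 4 The proof of the main theorem

Write $\mathbf a_i^h$, $b_i^h$ and $P_h$ for the values at $\vartheta+h\tau$, and let $P=P_0$. Throughout, $h\geq 0$ is small.

**Step 1. Normalization.** Moving the origin to a point $z$ replaces $x$ by $x-z$ and $b_i$ by $b_i-z^T\mathbf a_i$. This changes neither the classes nor the velocities, so we may assume that $0$ is an interior point of $P$. Then $b_i^0>0$ by (A3). Hence $b_i^h>0$, and

$$P_h=\{x:\ q_h(x)\le1\},\qquad\text{where}\quad q_h(x)=\max_{i\in I}\frac{x^T\mathbf a_i^h}{b_i^h}.$$

We have $q_0=1$ on the bounded set $\partial P$, and $\mathbf a_i^h/b_i^h=\mathbf a_i^0/b_i^0+O(h)$ by (A1). So there is a constant $C$ such that, for all small $h$,

$$|q_h(x)-1|\le Ch\le\tfrac12\qquad\text{for all }x\in\partial P.\tag{2}$$

For $x\in\partial P$ and $t\ge0$, it follows that $tx\in P_h$ if and only if $t\le1/q_h(x)$.

**Step 2. An exact formula.** Since all $b_i^0$ are positive, different classes in $J$ have different hyperplanes. Thus the sets $F_j$, whose union is $\partial P$, overlap only in dimension at most $s-2$. Every ray from $0$ meets $\partial P$ exactly once. Therefore the cones $K_j=\{tx:\ t\ge0,\ x\in F_j\}$ cover $\mathbb R^s$ and overlap only in $\lambda$-null sets.

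Let $\delta_j$ be the distance from $0$ to $H_j$, so that

$$\delta_j=b_i^0/\|\mathbf a_i^0\|\qquad\text{for every }i\in[j].\tag{3}$$

The slice of $K_j$ parallel to $H_j$ at distance $t\delta_j$ from $0$ is $tF_j$, and dilation by $t$ multiplies $o$ by $t^{s-1}$. So Fubini's theorem gives, for Borel functions $\varphi\ge0$,

$$\int_{K_j}\varphi\,d\lambda=\delta_j\int_{F_j}\int_0^\infty\varphi(tx)\,t^{s-1}\,dt\,do(x).$$

Take $\varphi=g\mathbf 1_{P_h}$, sum over the classes, and subtract the same identity for $h=0$. For $h>0$ this yields

$$\frac{\mu(P_h)-\mu(P)}{h}=\sum_{[j]\in J}\int_{F_j}\left[\frac{\delta_j}{h}\int_1^{1/q_h(x)}g(tx)\,t^{s-1}\,dt\right]do(x).\tag{4}$$

**Step 3. The limit.** By the mean value theorem, the bracket in (4) equals

$$\frac{g(tx)\,t^{s-1}}{q_h(x)}\cdot\frac{\delta_j\,(1-q_h(x))}{h}$$

for some $t$ between $1$ and $1/q_h(x)$. By (2) and the continuity of $g$ on the compact set $2P$, both factors are bounded uniformly in $x$ and $h$, and the first tends to $g(x)$ as $h\downarrow0$. The second factor is

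$$\min_{i\in I}\ \frac{\delta_j}{b_i^h}\cdot\frac{b_i^h-x^T\mathbf a_i^h}{h}.\tag{5}$$

Almost every $x\in F_j$ lies on no $H_i$ with $i\notin[j]$. Fix such an $x$.

- If $i\notin[j]$, then $b_i^0-x^T\mathbf a_i^0>0$, so the $i$-th term of (5) tends to $+\infty$.
- If $i\in[j]$, then $b_i^0-x^T\mathbf a_i^0=0$, so the $i$-th term tends to $v_i^\tau(x)$ by (A1) and (3).

Hence the bracket tends to $g(x)\min_{i\in[j]}v_i^\tau(x)$ almost everywhere on $F_j$. Since $o(F_j)<\infty$, bounded convergence in (4) gives (1). $\square$

**Remark.** Formula (4) treats all constraints at once, on a domain that does not depend on $h$. For this reason the product rule of [8, Lemma 1] is not needed. Neither are its overlap condition and its passage to discontinuous test functions. The limit of (5) covers single, coinciding and redundant constraints alike, which replaces [8, Lemma 2]. The bound (2) is the only estimate, and it replaces the comparison of Hausdorff and radial distances in the Appendix of [8].

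The radial proofs in [4, 5] rest on a variational lemma for radial functions [4, Lemma 4.3] and on a change of variables between sphere and boundary [4, Lemma 2.9]. Here the first is reduced to the two cases after (5). The second does not arise, because (4) is already an integral over $\partial P$.

## 5 Weak derivatives and gradients

The argument in [8] also identifies the weak derivative of $\vartheta\mapsto P(\vartheta)$. The direct proof gives this too.

**Corollary 1.** *Assume (A1)–(A3). For every continuous $\psi:\mathbb R^s\to\mathbb R$,*

$$\lim_{h\downarrow0}\frac1h\int\psi\,\big[\mathbf 1_{P(\vartheta+h\tau)}-\mathbf 1_{P(\vartheta)}\big]\,d\mu=\sum_{[j]\in J}\int_{F_j}\psi\,g\,\min_{i\in[j]}v_i^\tau\;do .$$

**Proof.** In section 4 we have $P_h\subseteq2P$, and we used only that $g$ is continuous and nonnegative. Apply that proof to the positive and negative parts of $\psi g$ and subtract. $\square$

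The example of section 2 shows that $p$ need not have a gradient. The following criterion says exactly when it does.

**Corollary 2.** *Assume (A1)–(A3). Then $p=\mu(P(\cdot))$ is differentiable at $\vartheta$ if and only if*

$$g\,v_i^\tau=g\,v_j^\tau\quad o\text{-almost everywhere on }F_j,\qquad\text{for all }\tau\text{ and all }i\in[j]\in J.\tag{6}$$

*In particular, $p$ is differentiable at $\vartheta$ if no facet of $P(\vartheta)$ is defined by two constraints.*

**Proof.** Since $v_i^\tau$ is linear in $\tau$, formula (1) gives

$$D_\tau p(\vartheta)+D_{-\tau}p(\vartheta)=-\sum_{[j]\in J}\int_{F_j}g\,\Big(\max_{i\in[j]}v_i^\tau-\min_{i\in[j]}v_i^\tau\Big)\,do .$$

If $p$ is differentiable at $\vartheta$, the left side vanishes, and (6) follows.

Conversely, (6) and (1) show that $D_\tau p(\vartheta)$ is linear in $\tau$. Let $h_k\downarrow0$ and $\tau_k\to\tau$. By (A1), the difference quotients of $\mathbf a_i$ and $b_i$ along $\vartheta+h_k\tau_k$ tend to $D_\tau\mathbf a_i(\vartheta)$ and $D_\tau b_i(\vartheta)$. Section 4 uses nothing else about the perturbation, so

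$$\frac{p(\vartheta+h_k\tau_k)-p(\vartheta)}{h_k}-D_{\tau_k}p(\vartheta)\longrightarrow0 .$$

By compactness of the unit sphere of $\mathbb R^d$, the difference quotients of $p$ therefore converge uniformly over unit directions. Thus $p$ is differentiable at $\vartheta$. $\square$

## Appendix

If (A3) fails for some $i$, then $H_i=\mathbb R^s$, and the formula of [8] involves division by zero on the whole boundary. In that case the derivative itself may fail to exist.

**Proposition 1.** *Conditions (A1) and (A2), even if they hold on all of $\Theta$, do not imply that $p$ has finite directional derivatives.*

**Proof.** Let $s=d=1$, let $\mu$ be the standard normal distribution, and let

$$P(\vartheta)=\{x:\ -1\le x\le1,\ \ \vartheta x\le0\}.$$

Both conditions hold for every $\vartheta\in\mathbb R$. But $P(0)=[-1,1]$, while $P(h)=[-1,0]$ for all $h>0$. So $p$ is not continuous from the right at $0$. $\square$
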